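# EXACT MIXING CONDITIONS FOR HISTOGRAM BASED ESTIMATION OF THE ENTROPY FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

Key Words: Almost sure consistency; differential entropy; histogram; $\phi$-mixing; strong mixing.

## ABSTRACT

Györfi and van der Meulen (1987) introduced two histogram based entropy estimators, an integral estimator and a data splitting estimator. Lim (2007) studied their almost sure consistency for $\phi$-mixing samples, under conditions which force the cell volume $h_n$ to satisfy $nh_n^2\to\infty$. We consider cubic cells and stationary samples such that the differential entropy and the entropy of the integer part of an observation are both finite. Both estimators are shown to be almost surely consistent whenever the truncation level tends to zero, $h_n\to0$ and $nh_n\to\infty$, provided that the process is $\phi$-mixing at any rate or that its strong mixing coefficients satisfy $\sum\alpha(n)/n<\infty$. If also $h_n$ and $nh_n$ are monotone, a bound $\alpha(n)\le\bar\alpha_n\downarrow0$ guarantees almost sure consistency of the integral estimator if and only if $\sum\bar\alpha_n\log(h_n/h_{n+1})<\infty$. Under a further monotonicity condition, we find the exact criterion for the data splitting estimator as well.

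MATHEMATICS SUBJECT CLASSIFICATION: Primary 62G05; Secondary 62G20.

## 1. INTRODUCTION

The differential entropy of a density $f$ on $\mathbb R^d$ is $\mathbf H(f)=-\int f\log f$. Its estimates are used in tests of fit (Vasicek, 1976) and in signal processing (Bercher and Vignat, 2000), where the observations usually form a time series.

Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary, with marginal law $\mu$ and density $f$. Let $\mathcal P_n$ be a grid of half-open cubes of volume $h_n$, parallel to the axes and with any origin. Put $m=[n/2]$, and let $\widehat f_0,\widehat f_1,\widehat f_2$ be the histograms on $\mathcal P_n$ of the observations with times in
$$I_0=(0,n],\qquad I_1=(0,m],\qquad I_2=(m,2m].$$
For a truncation level $a_n\ge0$, the two estimators of Györfi and van der Meulen (1987), in the form used by Lim (2007), are
$$\mathbf H_{1n}=-\int_{\widehat f_0\ge a_n}\widehat f_0\log\widehat f_0,\qquad \mathbf H_{2n}=-\frac1m\sum_{t=1}^m\log\widehat f_2(X_t)\,\mathbf 1\{\widehat f_2(X_t)>a_n\}.$$

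For independent and identically distributed (IID) samples, their almost sure (a.s.) consistency goes back to Györfi and van der Meulen (1987). Bouzebda and Elhattab (2011) treat kernel estimators uniformly in the bandwidth. Devroye and Györfi (2021) prove a.s. consistency of the nearest neighbor estimator for bounded observations, without smoothness of $f$.

Less is known under dependence. The closest work is Lim (2007), who considers $\mathbf H_{1n}$ and $\mathbf H_{2n}$ for $\phi$-mixing samples and assumes $\sum\exp(-nh_n^2a_n^2)<\infty$. Young and Dunson (2019) bound the bias of the nearest neighbor estimator for smooth densities under a polynomial $\psi$-type mixing condition. Fortune and Sang (2020) obtain a.s. consistency of a kernel estimator for short memory linear processes with a smooth innovation density. We know of no earlier necessary and sufficient mixing condition for $\mathbf H_{1n}$ or $\mathbf H_{2n}$.

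Let $\pi(x)$ be the $\mu$-measure of the unit cube of the integer lattice that contains $x$. Our assumptions on the density and on the tuning parameters are
$$\int f|\log f|<\infty,\qquad \int\log(1/\pi)\,d\mu<\infty, \tag{1}$$
$$a_n\to0,\qquad h_n\to0,\qquad nh_n\to\infty. \tag{2}$$
The second part of (1) says that the integer part of $X_1$ has finite entropy, and it holds if $E\log(1+\|X_1\|)<\infty$. Lim (2007) does not list it, but it is implicit in Lemma 3 of that paper, and we show that it cannot be dropped even for IID samples.

Under (1) and (2), we prove that both estimators are a.s. consistent for every $\phi$-mixing process, and for every strongly mixing process with $\sum\alpha(n)/n<\infty$ (Theorem 1). No relation between $a_n$ and $h_n$ is needed, $a_n=0$ is allowed, and both may depend on the data. For deterministic tuning parameters satisfying monotonicity conditions, we then find the exact strong mixing requirement of each estimator (Theorem 2). The main step is to show that the squared Hellinger errors of the empirical measure, summed over dyadic resolutions, tend to zero a.s.

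Section 2 defines the mixing conditions and proves this step, together with two lemmas that transfer it to histograms. Section 3 states the theorems and proves consistency. Section 4 constructs the processes that show necessity. Section 5 discusses assumptions (1) and (2).

## 2. PRELIMINARIES

Write $\mathcal F_a^b=\sigma(X_t:a\le t\le b)$, let $T$ be the time shift, and let $\lambda$ be Lebesgue measure. The letter $C$ denotes a constant that may change from line to line and may depend on $d$.

**Definition 1.** *With suprema over $A\in\mathcal F_{-\infty}^0$ and $B\in\mathcal F_n^\infty$, let*
$$\alpha(n)=\sup|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|,\qquad \phi(n)=\sup_{\mathbf P(A)>0}|\mathbf P(B|A)-\mathbf P(B)|.$$
*The process is strongly mixing if $\alpha(n)\to0$, and $\phi$-mixing if $\phi(n)\to0$.*

Either condition implies ergodicity. Part (a) of the next lemma is Lemma 2.2 of Dehling and Philipp (1982), and part (b) is due to Ibragimov (1962).

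**Lemma 1.** *Let $V$ be $\mathcal F_{-\infty}^0$-measurable and $W$ be $\mathcal F_n^\infty$-measurable.*

*(a) If they take values in a separable Hilbert space, with $\|V\|\le a$ and $\|W\|\le b$, then $|E\langle V,W\rangle-\langle EV,EW\rangle|\le Cab\,\alpha(n)$ for an absolute constant $C$.*

*(b) If they are real and square integrable, their correlation is at most $2\phi(n)^{1/2}$ in absolute value.*

We first reduce to uniform marginals. Dyadic cubes will always have side at most 1. Number the unit cubes, and let $\sigma(x)$ be the number of the cube containing $x$ plus the fraction obtained by interleaving the binary digits of the fractional parts of the coordinates of $x$. The distribution function $F$ of $\sigma(X_1)$ is continuous. Put $\kappa=F\circ\sigma$ and $U_t=\kappa(X_t)$. Then $U_t$ is uniform on $[0,1)$, and each dyadic cube $B$ equals $\kappa^{-1}(J_B)$, up to a $\mu$-null set, for an interval $J_B$ of length $\mu(B)$.

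For a set $I$ of times, $\mu_I$ and $\nu_I$ denote the empirical measures of the $X_t$ and of the $U_t$, $t\in I$. We discard a null event so that $\mu_I(B)=\nu_I(J_B)$ for all $I$ and $B$.

Let $\mathcal D_i$ be the partition of $[0,1)$ into $2^i$ equal intervals. For a probability measure $\nu$, define
$$Z_i(\nu)=2^{-i}\sum_{Q\in\mathcal D_i}e^{-2^i\nu(Q)}-e^{-1},$$
$$\Delta_i(\nu)=\sum_{Q\in\mathcal D_i}\big(\sqrt{\nu(Q)}-2^{-i/2}\big)^2,\qquad D_i(\nu)=\sum_{Q\in\mathcal D_i}\nu(Q)\log\big(2^i\nu(Q)\big).$$
The functional $Z_i$ takes values in $[0,1]$ and vanishes at $\lambda$. It is convex in $\nu$, nondecreasing in $i$, and 1-Lipschitz for the $\ell^1$ distance on $\mathcal D_i$. Moreover,
$$\Delta_i\le CZ_i,\qquad D_i\le C\sum_{j\le i}Z_j. \tag{3}$$
The first inequality follows from $(\sqrt x-1)^2\le C\{e^{-x}-e^{-1}+e^{-1}(x-1)\}$. For the second, put $w=(x+y)/2$ and note that
$$\tfrac12(x\log x+y\log y)-w\log w\le\frac{(x-y)^2}{4w}\le2(\sqrt x-1)^2+2(\sqrt y-1)^2.$$
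Applying this to the two halves of each member of $\mathcal D_{j-1}$ gives $D_j-D_{j-1}\le4\Delta_j$.

**Definition 2.** *A sequence of integers $\ell(n)\to\infty$ is admissible if*
$$S_n(r)=\max_{I\in\{I_0,I_1,I_2\}}\ \sum_{i=0}^{\ell(n)-r}Z_i(\nu_I)\qquad\text{satisfies}\qquad\lim_{r\to\infty}\limsup_{n\to\infty}S_n(r)=0\quad\text{a.s.}$$

On the same event, $S_n(r_n)\to0$ for every sequence $r_n\to\infty$.

Set $\alpha(x)=1$ for $x<1$, and let $\gamma_j=\sum_{r\ge0}2^{-r/2}\alpha(2^{j-r})$. This sequence is nonincreasing, and $\gamma_j\le\sqrt2\gamma_{j+1}$. The next proof doubles the block length repeatedly, as in the classical variance bounds for mixing sums.

**Lemma 2.** *Let $b=2^j$, and let $N$ and $N'$ count the visits of $U_t$ to the members of $\mathcal D_i$ during $(0,b]$ and $(b,2b]$. Uniformly in $i,j\ge0$,*
$$\sum_{\theta\in2^{\mathbb Z}}\frac1{\theta b}\sum_{Q\in\mathcal D_i}\big|\mathrm{Cov}(e^{-\theta N_Q},e^{-\theta N'_Q})\big|\le C\gamma_j, \tag{4}$$
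$$\mathrm{Var}\,Z_i(\nu_{(0,b]})\le C\gamma_j. \tag{5}$$

*Proof.* Call a map $\Psi$ from count vectors of total at most $b$ into $\ell^2$ *regular* if $\|\Psi\|\le C$ and $\|\Psi(x)-\Psi(y)\|^2\le C\|x-y\|_1/b$. For regular maps $\Phi$ and $\Psi$, we claim that
$$\sum_e\big|\mathrm{Cov}(\Phi_e(N),\Psi_e(N'))\big|\le C\gamma_j. \tag{6}$$
By changing the signs of coordinates of $\Phi$, we may omit the absolute values. Let $N'_r$ be the count vector of $(b+2^r,2b]$, so that $N'_j=0$. The difference $\Psi(N')-\Psi(N_0')$ has norm at most $C2^{-j/2}\le C\gamma_j$. For $0\le r<j$, the difference $\Psi(N'_r)-\Psi(N'_{r+1})$ has norm at most $C2^{(r-j)/2}$ and is separated from $N$ by a time gap $2^r$. Lemma 1(a) and summation over $r$ give (6).

Now take $\Phi_{Q,\theta}(x)=(1-e^{-\theta x_Q})/\sqrt{\theta b}$. This map is regular, because $|e^{-\theta x}-e^{-\theta y}|\le1-e^{-\theta|x-y|}$ and $\sum_{\theta\in2^{\mathbb Z}}(1-e^{-\theta x})^2/\theta\le4x$. Thus (6) gives (4).

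For (5), fix $i$ and $\theta$. For weights $w_Q\in[0,1]$, put
$$F^j_w(x)=\frac1{\theta2^j}\sum_Qw_Q(1-e^{-\theta x_Q}),\qquad V_j=\sup_w\mathrm{Var}\,F_w^j(N).$$
Then
$$2F^{j+1}_w(N+N')=F^j_w(N)+F^j_w(N')-\sum_Qw_Q\Phi_{Q,\theta}(N)\Phi_{Q,\theta}(N').$$
The right side is the inner product of a regular map of $N$ with a regular map of $N'$. So is its square, by taking tensor squares. By (6), its variance changes by at most $C\gamma_j$ if $N'$ is replaced by an independent copy.

For fixed $N'$, the variable $F_w^{j+1}(N+N')$ is a constant plus $\frac12F^j_{w'}(N)$, where $w'_Q=w_Qe^{-\theta N'_Q}$. The same holds with $N$ and $N'$ exchanged. In the independent case, the inequality of Efron and Stein (1981) therefore bounds its variance by $V_j/4+V_j/4$. Hence $V_{j+1}\le V_j/2+C\gamma_j$. Since $V_0\le1\le\sqrt2\gamma_0$ and $\gamma_j\le\sqrt2\gamma_{j+1}$, induction gives $V_j\le C\gamma_j$. Taking $w\equiv1$ and $\theta=2^{i-j}$ proves (5). □

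In the next two lemmas, $k(1)<k(2)<\cdots$ are positive integers such that
$$\sum_l\alpha(2^{k(l)})<\infty. \tag{7}$$
Put $\delta_l=\gamma_{k(l)}$. Since $k(l)-r\ge k(l-r)$ for $l>r$, we have $\sum\delta_l<\infty$. By monotonicity, $\sum_s2^s\delta_{2^{s-1}}<\infty$.

Fix a power of two $R_0\ge4$. For large $l$, define $s$ by $2^s\le l<2^{s+1}$, and let $R$ range over the powers of two in $[R_0,2^{s-4}]$. Put
$$i_R=R([l/R]-2),\qquad \zeta_{R,i}=Z_i\big(\nu_{(0,2^{k(i+R)}]}\big).$$
Note that $l-3R<i_R\le l-2R$ and $2i_R-l\ge l/2$.

**Lemma 3.** *Under (7), $\displaystyle\lim_{R_0\to\infty}\limsup_{l\to\infty}\sum_RR\,E\zeta_{R,i_R}=0$.*

*Proof.* Let $N$ be as in Lemma 2. For an integer $v$, put $u=2^{-v}$, $\theta=2^{i-j-v}$ and
$$\Lambda(j,i,v)=\frac1{\theta2^j}\sum_{Q\in\mathcal D_i}\big(Ee^{-\theta N_Q}-e^{-u}\big).$$
Each term is nonnegative by Jensen's inequality. Also $\Lambda(j,0,v)=0$ and $\Lambda(j,i,0)=EZ_i(\nu_{(0,2^j]})$. We have three inequalities:
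$$\begin{aligned}
\Lambda(j+1,i,v)&\le\Lambda(j,i,v),\\
\Lambda(j+1,i,v-1)&\le\Lambda(j,i,v)+\frac1{\theta2^j}\sum_Q\big|\mathrm{Cov}(e^{-\theta N_Q},e^{-\theta N_Q'})\big|,\\
\Lambda(j,i+1,v+1)&\le\Lambda(j,i,v)+2^{-v}.
\end{aligned}$$
The first is convexity. The second uses $x^2-y^2\le2(x-y)$ for $0\le y\le x\le1$. For the third, write
$$\Lambda(j,i,v)=\frac{1-e^{-u}}u-\frac1{\theta2^j}\sum_QE(1-e^{-\theta N_Q}).$$
Passing to $(i+1,v+1)$ leaves $\theta$ unchanged and can only increase the sum, while $1-u\le(1-e^{-u})/u\le1$.

For an integer $c$, let $W_c(p,i)=\Lambda(k(p),i,c+i-p)$. Distinct values of $c$ correspond to distinct values of $\theta$. The three inequalities and (4) therefore give
$$W_c(p,i+1)\le W_c(p,i)+2^{p-i-c},$$
$$W_c(p+1,i)\le W_c(p,i)+e_c(p,i),\qquad e_c\ge0,\qquad\sum_ce_c(p,i)\le C\delta_p.$$

Let $p_0=R_0/4$ and $i(p)=\lceil(l+p)/2\rceil$. For each $R$ and each integer $c\in(R/2,R]$, follow this path in the $(p,i)$ plane.

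1. Start at $(p_0,0)$, where $W_c=0$, and raise $i$ to $i(p_0)$.
2. Repeatedly step from $(p,i(p))$ to $(p+1,i(p))$ and then raise $i$ to $i(p+1)$, until reaching $(2i_R-l,i_R)$.
3. Raise $p$ to $i_R+c$.

At the endpoint, $W_c=\Lambda(k(i_R+c),i_R,0)\ge E\zeta_{R,i_R}$.

The steps in $i$ add at most $2^{p_0+1-c}+2^{1-c}\sum_{p<l}2^{(p-l)/2}\le C2^{p_0-c}$. The steps in $p$ of the second part are taken at points that do not depend on $c$ or $R$. Summed over all $c$, they add at most $C\sum_{p\ge p_0}\delta_p$. The third part has at most $4R$ steps, all with $p\ge2^{s-1}$. Summed over $c\in(R/2,R]$, they add at most $CR\delta_{2^{s-1}}$. Altogether,
$$\sum_R\frac R2E\zeta_{R,i_R}\le C\Big(2^{-R_0/4}+\sum_{p\ge R_0/4}\delta_p+2^s\delta_{2^{s-1}}\Big).$$
Let $l\to\infty$ and then $R_0\to\infty$. □

**Lemma 4.** *Under (7), the sequence $\ell(n)=\max\{l:2^{k(l)}\le n\}$ is admissible.*

*Proof.* Let $l=\ell(n)$ and $I\in\{I_0,I_1,I_2\}$, so that $|I|\ge n/3$. Since $Z_i$ is nondecreasing in $i$, the indices in $(l-6R,l-3R]$ contribute at most $3RZ_{i_R}$ to $\sum_iZ_i$. For the largest $R$, all indices up to $l-3R$ contribute at most $32RZ_{i_R}$. Thus
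$$\sum_{i\le l-3R_0}Z_i(\nu_I)\le32\sum_RRZ_{i_R}(\nu_I). \tag{8}$$

We control the fluctuations of $\zeta_{R,i}$ by subtracting a conditional expectation, as in Gordin (1969). Fix $s$ and $R$, and let $i$ range over the multiples of $R$ with $2^{s-1}\le i+R<2^{s+1}$. There are at most $2^{s+1}/R$ of them, and they include $i_R$. Put $g=2^{k(2^{s-1})}$ and $b=2^{k(i+R)}\ge g$, and define
$$P_{R,i}=E(\zeta_{R,i}|\mathcal F_{-\infty}^{-g})-E\zeta_{R,i},\qquad\eta_{R,i}=\zeta_{R,i}-E(\zeta_{R,i}|\mathcal F_{-\infty}^{-g}),$$
$$Y_{R,i}=\frac1{2^Rb}\sum_{t=0}^{2^Rb-1}\eta_{R,i}\circ T^t.$$

Let $P=(P_{R,i})_i$. Apply Lemma 1(a) to $P/\|P\|$, taken as zero if $P=0$, and to $(\zeta_{R,i})_i$. This gives
$$E\max_i|P_{R,i}|\le E\|P\|\le C(2^s/R)^{1/2}\delta_{2^{s-1}}.$$
The variables $\eta_{R,i}$ and $\eta_{R,i}\circ T^t$ are orthogonal for $t\ge2b$. Hence (5) gives $EY_{R,i}^2\le C2^{-R}\delta_{2^{s-1}}$. It follows that
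$$G_s=\sum_R\Big\{R\max_i|P_{R,i}|+R^22^{R/2}\sum_iY_{R,i}^2\Big\}$$
satisfies $EG_s\le C2^s\delta_{2^{s-1}}$, which is summable in $s$.

Now take $i=i_R$, so that $2^Rb\le2^{k(l)}\le n$. The measure $\nu_I$ is within $2b/|I|$, in $\ell^1$, of the average of $\nu_{(t,t+b]}$ over $t\in I$. By convexity,
$$Z_{i_R}(\nu_I)\le6\cdot2^{-R}+\frac3n\sum_{t=1}^n\zeta_{R,i_R}\circ T^t.$$
Since $\zeta_{R,i_R}\ge0$, the last sum is at most $\sum_{|t|\le n}\bar\zeta\circ T^t$, where $\bar\zeta$ is the average of $\zeta_{R,i_R}\circ T^t$ over $0\le t<2^Rb$. Substitute $\zeta=E\zeta+P+\eta$, and use $R|Y|\le2^{-R/2}+R^22^{R/2}Y^2$. We obtain
$$\sum_RRZ_{i_R}(\nu_I)\le C\sum_R\big(2^{-R/2}+R\,E\zeta_{R,i_R}\big)+\frac Cn\sum_{|t|\le2n}G_s\circ T^t.$$
For any $s_0$, we eventually have $G_s\le\sum_{s'\ge s_0}G_{s'}$. The mean of this sum is arbitrarily small for large $s_0$. By the ergodic theorem, the last term therefore tends to zero a.s. Lemma 3 and (8) complete the proof. □

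The proof for $\phi$-mixing combines the stopping time argument of Hoffmann-Jørgensen (1974), used for such sequences by Peligrad (1985), with a potential function of the kind used in sequential prediction (Cesa-Bianchi and Lugosi, 2006).

**Lemma 5.** *For a $\phi$-mixing process, $\ell(n)=[\log_2n]$ is admissible.*

*Proof.* Fix $g$ with $\phi(g)\le1/100$. Constants in this proof may depend on $g$. Let $|\psi|\le2$, $E\psi(U_1)=0$ and $\Sigma_j=\sum_{t=1}^j\psi(U_t)$. We first show that, for every power of two $b$,
$$|E(\Sigma_b|\mathcal F_{-\infty}^0)|\le Cb^{3/4}\quad\text{a.s.} \tag{9}$$

Shifting the second half of $\Sigma_{2j}$ by $g$ and using Lemma 1(b) gives $\|\Sigma_{2j}\|_2\le\sqrt{2.4}\,\|\Sigma_j\|_2+4g$. Since $\sqrt{2.4}<2^{3/4}$, we get $\|\Sigma_{2^q}\|_2\le C2^{3q/4}$. Dyadic decomposition then gives
$$\Big\|\max_{j\le b}|\Sigma_j|\Big\|_2\le\sum_{2^q\le b}(b2^{-q})^{1/2}\|\Sigma_{2^q}\|_2\le Cb^{3/4}.$$
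Choose $x=Cb^{3/4}$ so that this maximum exceeds $x$ with probability at most $1/4$. Given the past at any stopping time, the probability that $\Sigma$ moves by more than $x+2g$ within the next $b$ steps is at most $1/4+\phi(g)\le1/2$. Iteration yields
$$\mathbf P\Big(\max_{j\le b}|\Sigma_j|>q(x+2g+2)\,\Big|\,\mathcal F_{-\infty}^0\Big)\le2^{-q},\qquad q\ge1,$$
and (9) follows.

Fix $I\in\{I_0,I_1,I_2\}$ and $i\le\log_2n$. Put $y=(n2^{-i})^{1/2}$, and let $b$ be the power of two in $(\sqrt y/2,\sqrt y]$. Cut $I$ into blocks of length $b$ and a shorter remainder. Let $\xi_r$ be the centered count vector of the $r$th block on $\mathcal D_i$, so that $\|\xi_r\|_1\le2b$.

The function $\Gamma(x)=\sum_Q(y^2+x_Q^2)^{1/2}$ dominates $\|x\|_1$. Its partial derivatives lie in $[-1,1]$, and its Hessian is at most $1/y$. Therefore
$$\Big\|\sum_r\xi_r\Big\|_1\le\frac ny+\frac{2nb}y+\sum_r\big\langle\nabla\Gamma(\xi_1+\cdots+\xi_{r-1}),\xi_r\big\rangle.$$
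Each inner product is a block sum of the form $\Sigma_b$, with $\psi$ selected by the past from a finite set. By (9), their conditional means total at most $Cnb^{-1/4}\le Cny^{-1/8}$. What remains is a martingale with increments bounded by $4b$. By Azuma's inequality, it exceeds $ny^{-1/8}$ with probability at most $\exp(-n^{5/8}/32)$.

By the Borel–Cantelli lemma, a.s. for all large $n$ and all such $I$ and $i$,
$$Z_i(\nu_I)\le\sum_{Q\in\mathcal D_i}|\nu_I(Q)-2^{-i}|\le C(2^i/n)^{1/16}.$$
Hence $\limsup_nS_n(r)\le C2^{-r/16}$. □

The last two lemmas return to $\mathbb R^d$ and hold pathwise. In both, $\mathcal P$ is any grid of cubes of volume $h\le1$, and $i$ satisfies $2^ih\ge2$.

**Lemma 6.** *Under (1), there is a function $\omega$, depending only on $f$, such that $\omega(x)\log x\to0$ as $x\to\infty$ and*
$$\sum_{A\in\mathcal P}\big(\sqrt{\mu_I(A)}-\sqrt{\mu(A)}\big)^2\le CZ_i(\nu_I)+\omega(2^ih).$$

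*Proof.* Put $\epsilon=(2^ih)^{-1/(3d+2)}$. At most $1/\epsilon$ unit cubes have $\pi\ge\epsilon$. Cut them into dyadic cubes with side in $(\epsilon^3h^{1/d}/2,\epsilon^3h^{1/d}]$, which gives at most $C\epsilon^{-3d-1}/h$ cubes. Call such a cube good if it lies within one cell of $\mathcal P$. The others have total volume at most $C\epsilon^2$, and hence $\mu$-measure at most $\mu(f>1/\epsilon)+C\epsilon$.

Call $Q\in\mathcal D_i$ pure if $Q\subset J_B$ for some good cube $B$. Each $J_B$ is covered by pure intervals, apart from a length of at most $2\cdot2^{-i}$. So the impure intervals have total length
$$\beta\le\mu(\pi<\epsilon)+\mu(f>1/\epsilon)+C\epsilon.$$
By (1), the right side is $o(1/\log(1/\epsilon))$ as $\epsilon\to0$.

The sum in the lemma can only increase when $\mathcal P$ is refined into the sets $A\cap\kappa^{-1}(Q)$. A pure $Q$ then contributes its term of $\Delta_i(\nu_I)$. An impure $Q$ contributes at most
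$$\nu_I(Q)+2^{-i}\le2\big(\sqrt{\nu_I(Q)}-2^{-i/2}\big)^2+3\cdot2^{-i}.$$
The total is at most $2\Delta_i(\nu_I)+3\beta$, and (3) applies. □

Let $f^*(x)$ be the supremum of $\mu(B)/\lambda(B)$ over dyadic cubes $B\ni x$. The maximal inequality $\lambda(f^*>y)\le(2/y)\int_{f>y/2}f$ and (1) give $\int_{f^*>2}f^*<\infty$. Since $f\log^+f^*\le f\log^+f+f+f^*\mathbf 1\{f^*>2\}$, the function $\log(1+f^*)$ is $\mu$-integrable. Devroye and Györfi (2021) also combine a maximal function with the ergodic theorem to estimate entropy.

**Lemma 7.** *Let $\widehat f$ be the histogram of $\mu_I$ on $\mathcal P$. For $M\ge1$,*
$$\int\widehat f\log^+\frac{\widehat f}{M^2}\le C\Big\{\int\log^+\frac{C(1+f^*)}M\,d\mu_I+D_i(\nu_I)+M^{-1/2}\Big\},$$
$$\int\widehat f\log^+\frac1{M^2\widehat f}\le\int\log^+\frac1{M\pi}\,d\mu_I+\frac CM.$$

*Proof.* Let $B(x)$ be the dyadic cube containing $x$ with side in $[h^{1/d},2h^{1/d})$. A cell meets at most $2^d$ such cubes, and such a cube meets at most $3^d$ cells. Bounding the mass of a cell by $2^d$ times that of the heaviest cube it meets gives
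$$\int\widehat f\log^+\frac{\widehat f}{M^2}\le6^d\int\log^+\frac{2^d\mu_I(B(x))}{M^2h}\,d\mu_I(x).$$

Let $w$ be the histogram of $\nu_I$ on $\mathcal D_i$. Let $w^*(u)$ be the largest average of $w$ over intervals that contain $u$ and are unions of members of $\mathcal D_i$. The interval $J_{B(x)}$ is covered by such a union of length at most $\mu(B(x))+2^{1-i}$. Hence, at every sample point,
$$\mu_I(B(x))\le Ch\,(1+f^*(x))\,w^*(\kappa(x)).$$
The maximal inequality $\lambda(w^*>y)\le2/y$ gives $\int_0^1\sqrt{w^*}\le C$. Apply the inequality $\int w\psi\le\int w\log w+\log\int e^\psi$ with $\psi=\frac12\log^+(w^*/M)$. We get
$$\int\log^+(w^*/M)\,d\nu_I\le2D_i(\nu_I)+CM^{-1/2},$$
which proves the first assertion.

For the second, use
$$\log^+\frac1{M^2\widehat f}\le\log^+\frac1{M\pi}+\frac\pi{M\widehat f},\qquad\int\frac\pi{\widehat f}\,d\mu_I\le h\sum_{A\in\mathcal P}\max_A\pi\le3^d.\qquad\square$$

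## 3. HISTOGRAM BASED ENTROPY ESTIMATORS

Our first theorem gives conditions that suffice for all tuning parameters satisfying (2).

**Theorem 1.** *Let $\{X_t\}$ be stationary and satisfy (1). Suppose that it is $\phi$-mixing, or that $\sum_n\alpha(n)/n<\infty$. Then, with probability one,*
$$\mathbf H_{1n}\to\mathbf H(f)\qquad\text{and}\qquad\mathbf H_{2n}\to\mathbf H(f)$$
*simultaneously for all cubic grids and all sequences $a_n\ge0$ and $h_n$ satisfying (2).*

The second theorem gives the exact dependence that fixed tuning parameters can tolerate. For a nonincreasing sequence $\bar\alpha_n\to0$, let $\mathcal M(\bar\alpha)$ be the class of stationary processes that satisfy (1) and have $\alpha(n)\le\bar\alpha_n$ for all $n$. Put
$$c_n=\max(a_nh_n,1/n).$$

**Theorem 2.** *Let the cubic grids and the $a_n$ be deterministic and satisfy (2), with $h_n$ nonincreasing and $nh_n$ nondecreasing.*

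*(a) $\mathbf H_{1n}$ is a.s. consistent for every process in $\mathcal M(\bar\alpha)$ if and only if*
$$\sum_n\bar\alpha_n\log(h_n/h_{n+1})<\infty. \tag{10}$$

*(b) Suppose also that $c_n$ is nonincreasing and $nc_n$ is nondecreasing. Then $\mathbf H_{2n}$ is a.s. consistent for every process in $\mathcal M(\bar\alpha)$ if and only if*
$$\sum_n\bar\alpha_n\log(c_n/c_{n+1})<\infty. \tag{11}$$

For example, if $h_n=n^{-\beta}$ with $0<\beta<1$ and $a_n=0$, both criteria reduce to $\sum\bar\alpha_n/n<\infty$. So the strong mixing condition of Theorem 1 is sharp. If $h_n=1/\log(n+2)$ and $a_n=0$, then $\mathbf H_{1n}$ needs only $\sum_{n\ge2}\bar\alpha_n/(n\log n)<\infty$, whereas $\mathbf H_{2n}$ still needs $\sum\bar\alpha_n/n<\infty$.

Both theorems rest on the following lemma.

**Lemma 8.** *Let $\{X_t\}$ be ergodic and satisfy (1), and let $\ell(n)$ be admissible. With probability one, the following holds for all grids and sequences satisfying (2). If $2^{\ell(n)}h_n\to\infty$, then $\mathbf H_{1n}\to\mathbf H(f)$ and*
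$$\lim_{M\to\infty}\limsup_{n\to\infty}\int_{|\log\widehat f_u|>M}\widehat f_u|\log\widehat f_u|=0,\qquad u=0,1,2. \tag{12}$$
*If $\liminf2^{\ell(n)}c_n>0$, then $\mathbf H_{2n}\to\mathbf H(f)$ as well.*

*Proof.* We work on the event where Definition 2 holds and where the averages over $I_0,I_1,I_2$ of the integrands on the right in Lemma 7 converge to their means for all integers $M$. This event does not depend on the tuning parameters.

Choose $i_n$ with $\ell(n)-i_n\to\infty$ and $2^{i_n}h_n\to\infty$. Then $Z_{i_n}(\nu_{I_u})\to0$, and $D_{i_n}(\nu_{I_u})\to0$ by (3). The cell averages of $f$ converge to $f$ in $L^1$, so Lemma 6 gives $\widehat f_u\to f$ in $L^1$. Lemma 7 and dominated convergence as $M\to\infty$ give (12).

Let $L_M(x)$ be $\log x$ clipped to $[-M,M]$, a bounded continuous function on $[0,\infty)$. From $L^1$ convergence and $a_n\to0$, we obtain
$$\int_{\widehat f_0\ge a_n}\widehat f_0L_M(\widehat f_0)\to\int fL_M(f),\qquad\int_{\widehat f_2>a_n}\widehat f_1L_M(\widehat f_2)\to\int fL_M(f).$$
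The first limit and (12) prove that $\mathbf H_{1n}\to\mathbf H(f)$.

Now suppose that $\liminf2^{\ell(n)}c_n>0$, and put $\epsilon_n=c_n/h_n$. By (2), $\epsilon_n\to0$. Hence $2^{\ell(n)}h_n\to\infty$, and the above applies. Since $\mathbf H_{2n}=-\int_{\widehat f_2>a_n}\widehat f_1\log\widehat f_2$, it remains to bound the effect of clipping. For the upper tail,
$$\widehat f_1(\log\widehat f_2-M)^+\le\widehat f_1(\log\widehat f_1-M)^++\widehat f_2(\log\widehat f_2-M)^+, \tag{13}$$
so (12) applies. On the set $\{\widehat f_2\ge\widehat f_1/4\}$, the lower tail is also controlled by (12).

On the remaining set $\{a_n<\widehat f_2<\widehat f_1/4\}$, we have $\widehat f_2\ge\epsilon_n$, because a nonzero value of $\widehat f_2$ is at least $1/(nh_n)$. We also have $\widehat f_1\le4(\widehat f_1^{1/2}-\widehat f_2^{1/2})^2$ there. The contribution of this set to the lower tail is thus at most
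$$4\log(1/\epsilon_n)\int\big(\widehat f_1^{1/2}-\widehat f_2^{1/2}\big)^2. \tag{14}$$
Take $r_n=[\frac14\log_2(1/\epsilon_n)]$ and $i=\ell(n)-2r_n$. By monotonicity in the resolution, $r_nZ_i(\nu_{I_u})\le S_n(r_n)\to0$. Moreover, $2^ih_n\ge2^{\ell(n)}c_n\epsilon_n^{-1/2}$, so $\omega(2^ih_n)\log(1/\epsilon_n)\to0$. Lemma 6 for $I_1$ and $I_2$ now shows that (14) tends to zero. □

*Proof of Theorem 1.* The sequence $\ell(n)=[\log_2n]$ is admissible, either by Lemma 5 or by Lemma 4 with $k(l)=l$. It satisfies $2^{\ell(n)}h_n\to\infty$ and $2^{\ell(n)}c_n\ge1/2$. Apply Lemma 8. □

*Proof of sufficiency in Theorem 2.* Let $v_n=h_n$ in (a) and $v_n=c_n$ in (b). Put $x_k=\log_2(1/v_{2^k})$. The monotonicity assumptions give $0\le x_k-x_{k-1}\le1$. Let
$$\mathcal K=\{k\ge1:[x_k]>[x_{k-1}]\}.$$
The number of elements of $\mathcal K$ up to $k$ differs from $x_k-x_0$ by at most 1. Summation by parts gives
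$$\sum_{k\in\mathcal K}\alpha(2^k)\le1+\sum_{k\ge1}\alpha(2^k)(x_k-x_{k-1})\le1+\sum_n\bar\alpha_n\log_2(v_n/v_{n+1})<\infty.$$
Enumerate $\mathcal K$ as $k(1)<k(2)<\cdots$. By Lemma 4, the resulting $\ell(n)$ is admissible. For $2^k\le n<2^{k+1}$, we have $v_n\ge v_{2^k}/2$, and hence $2^{\ell(n)}v_n\ge v_1/4$. Lemma 8 proves (b).

In (a), the condition $nh_n\to\infty$ means that $k-x_k\to\infty$, so infinitely many positive integers lie outside $\mathcal K$. Add to $\mathcal K$ an infinite set of them, sparse enough to preserve (7). The new sequence $\ell(n)$ is admissible and satisfies $2^{\ell(n)}h_n\to\infty$. Lemma 8 proves (a), and also (12). □

## 4. COUNTEREXAMPLES

This section proves necessity in Theorem 2. The processes have bounded densities and occasionally repeat one value for a long time.

Let $v_n$ be $h_n$ or $c_n$, and suppose that $\sum\bar\alpha_n\log(v_n/v_{n+1})=\infty$. For $q\ge q_0$, with $q_0$ large, put
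$$\tau_q=\min\{n:\log(1/v_n)\ge2^q\},\qquad p_q=\min(\bar\alpha_{\tau_q}-\bar\alpha_{\tau_{q+1}},\,2^{-q}).$$
Since $nv_n$ is nondecreasing, $\log(1/v_{\tau_q})\le2^q+1$ and $\tau_{q+1}\ge e^{2^q-1}\tau_q$. The divergence of the series gives $\sum2^q\bar\alpha_{\tau_q}=\infty$, and hence $\sum2^qp_q=\infty$. Choose integers $M_q$ with
$$2\le M_q\le2^q,\qquad M_q=o(2^q),\qquad\sum M_qp_q=\infty,$$
and put $N_q=M_q\tau_q$.

Independently for all $q\ge q_0$ and $t\in\mathbb Z$, declare $[t,t+\tau_q)$ to be a *run of type $q$* with probability $p_q/\tau_q$. Every singleton is a run of type 0. Give each run of type $q$ an independent mark, uniform on a unit cube $K_q$ specified below. Let $X_t$ be the mark of the longest run containing $t$, taking the earliest in case of ties. This process is well defined and stationary.

The variables $X_t$, $t\le0$, depend only on runs that start at or before time 0. Unless some run contains both 0 and $n$, the variables $X_t$, $t\ge n$, are unchanged when those runs are deleted. Therefore
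$$\alpha(n)\le\sum_{q:\tau_q>n}p_q\le\bar\alpha_n.$$

Consider the event that exactly one run of type $q$ meets $[1,2N_q]$ and that this run lies in $[1,N_q]$. These events are independent, and their probabilities are at least a constant times $M_qp_q$. The probability that a run of higher type meets $[1,2N_q]$ is at most $C2^{-q}$. By the two Borel–Cantelli lemmas, there are a.s. infinitely many $q$ for which the first event occurs and the second does not. We consider only these $q$. The process is then constant on the run of type $q$. Let $z\in[\tau_q,N_q]$ be the last time in the run, and let $A$ be the cell of $\mathcal P_n$ containing its mark.

**Case 1: (10) fails.** Take $v_n=h_n$ and $K_q=[0,1)^d$ for all $q$, so that $f$ is uniform.

At $n=N_q$, the cell $A$ has empirical mass at least $1/M_q$, and $\log(1/h_n)\ge2^q$. It contributes at most $1-2^q/M_q$ to $\mathbf H_{1n}$. The other cells contribute at most $3^d$ in total. Hence $\liminf\mathbf H_{1n}=-\infty$ a.s., which proves necessity in (a).

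For $\mathbf H_{2n}$, take $m=z-[\tau_q/2]$ and $n=2m$, so that $\tau_q\le n\le2N_q$. Both $\mu_{I_1}(A)$ and $\mu_{I_2}(A)$ are at least $1/(3M_q)$. The contribution of $A$ is at most $-(2^q-\log3M_q)/(3M_q)$, which tends to $-\infty$. The positive terms of $\mathbf H_{2n}$ total at most
$$V_n=\frac1m\sum_{t\le m}\frac{\mathbf 1\{\widehat f_2(X_t)>0\}}{\widehat f_2(X_t)}.$$

Condition on the positions of all runs. By the ergodic theorem, for large $n$ at least $m/2$ times in $I_2$ lie in no run of positive type. Their marks are IID uniform and independent of $X_1,\ldots,X_m$. If $\xi$ of them fall in a cell $A'$, then $\xi$ is binomial and $E(1+\xi)^{-1}\le2/(m\mu(A'))$. A positive value of $\widehat f_2$ on $A'$ is at least $(1+\xi)/(2mh_n)$. Summing over the cells with $\mu(A')>0$ bounds the conditional mean of $V_n$ by $4\cdot3^d$. By Fatou's lemma, $\liminf V_n<\infty$ a.s. along the chosen subsequence. Thus $\liminf\mathbf H_{2n}=-\infty$ a.s.

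**Case 2: (10) holds and (11) fails.** Take $v_n=c_n$, and let $K_q$ be the translate of $[0,1)^d$ by $3q$ in the first coordinate. The density is constant on each $K_q$, and $\mu(K_q)\le2^{-q}$ for $q\ge q_0$. So (1) holds.

By (10) and summation by parts, $\sum p_q\log^+(1/h_{\tau_q})<\infty$. Before choosing $M_q$, we may therefore set $p_q=0$ whenever $\log(1/h_{\tau_q})>2^{q-1}$, and $\sum2^qp_q$ remains infinite.

Put $y=\lceil2N_qc_{\tau_q}\rceil$, $m=z-y$ and $n=2m$. Since $\tau_qc_{\tau_q}\ge1$, for large $q$ we have
$$y\le3M_q\tau_qe^{-2^q}\le\tau_q/2,\qquad\tau_q\le n\le2N_q.$$
Exactly $y$ observations with times in $I_2$ fall in $A$. Using $c_n\le c_{\tau_q}$ and $nh_n\ge\tau_qh_{\tau_q}$, we find that on $A$,
$$a_n<\widehat f_2=\frac y{mh_n}\le6M_q\exp(-2^{q-1}).$$
Also $\mu_{I_1}(A)\ge1/(2M_q)$. The contribution of $A$ to $\mathbf H_{2n}$ is thus at least $(2^{q-1}-\log6M_q)/(2M_q)$, which tends to $\infty$. Since (10) holds, so does (12). By (13) with $M=0$, the negative terms of $\mathbf H_{2n}$ have an a.s. bounded total. Thus $\limsup\mathbf H_{2n}=\infty$ a.s.

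The two cases prove necessity in (b), and Theorem 2 is established. □

## 5. DISCUSSION

We close with three remarks on the assumptions.

First, $nh_n\to\infty$ is necessary for $\mathbf H_{1n}$ even with IID uniform observations on $[0,1)^d$. Suppose that $a_n\to0$, $h_n\to0$, and $nh_n\le B$ along a subsequence. Nonzero values of $\widehat f_0$ are at least $1/B$, so eventually nothing is truncated. Jensen's inequality then gives $\mathbf H_{1n}\le\log\lambda(\widehat f_0>0)$. But $E\lambda(\widehat f_0>0)\le1-e^{-B}+o(1)$, so $\mathbf H_{1n}$ does not tend to $\mathbf H(f)=0$ in probability.

Second, the tail condition in (1) cannot be omitted for any deterministic tuning parameters satisfying (2). Like the nearest neighbor example of Devroye and Györfi (2021), ours is uniform on an unbounded set. Choose $n_j\uparrow\infty$ with $h_{n_j}\le1$ and $u_j=(c_{n_j}/h_{n_j})^{1/2}\le\exp(-4^j)$. Select $[2^{-j-1}/(u_jh_{n_j})]$ cells of $\mathcal P_{n_j}$, in disjoint regions for different $j$, and take a subset of volume $u_jh_{n_j}$ in each. Add a cube, disjoint from these cells, to bring the total volume to 1. Let $f$ be the indicator of the union, so that $\mathbf H(f)=0$.

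For an IID sample of size $n_j$, each cell selected at stage $j$ has expected count at least $1/u_j$. By Chebyshev's inequality, it has $\widehat f_0\in[u_j/2,2u_j]$ with probability at least $1-4u_j$, and $u_j/2>a_{n_j}$. With probability tending to one, at least half of these cells have this property, and they contribute at least $2^{-j-4}(4^j-1)$. The negative terms total at most $\int\widehat f_0^2$, whose mean is bounded. Hence $\mathbf H_{1n_j}\to\infty$ in probability.

Third, the Gaussian autoregressions simulated by Lim (2007) are strongly mixing at a geometric rate but are not $\phi$-mixing (see Bradley, 2005). Theorem 1 covers them. On the other hand, Theorem 2 shows that $\phi$-mixing in Theorem 1 cannot be replaced by strong mixing with no rate. We have treated only cubic grids, and we have not addressed the $\sqrt n$-consistency conjectured by Lim (2007).
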